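\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{The graphical lasso on ill-conditioned spatial data:\\ a universal continuum limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms now solve the $\ell_1$ regularized inverse covariance problem on severely ill-conditioned data, such as temperature fields observed at many locations. Existing theory does not say what the solution represents there. We determine its limit for a smooth $d$ dimensional field observed at $p\to\infty$ sites, with the sample size and the penalty $\lambda\in(0,1)$ held fixed. First, on the length scale $p^{-1/(d+2)}$ and up to a local linear change of coordinates, the estimated partial correlations converge to a profile that depends on nothing but $d$. The profile is concave on a ball and zero outside it, and for $d=1$ it is a rescaling of $(1-|z|^3)^+$. Second, a concave variational problem gives the change of coordinates, the limit points of the covariance estimate, and the second order term of the optimal value. Third, the penalty does not act as a sparsity parameter: the weight of a typical variable is spread over order $p^{2/(d+2)}$ neighbours, and the harmonic mean of this number is asymptotically nondecreasing in $\lambda$. Fourth, bound constraints that encode domain knowledge about distant covariances leave the profile unchanged. We also prove a lower bound on the degree that holds for finite $p$, small penalties and rough fields.
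\end{abstract}

\section{Introduction}
This paper studies the graphical lasso \cite{banerjee,friedman} when the variables are strongly correlated. Given a $p\times p$ correlation matrix $S$ and a penalty $0<\lambda<1$, the inverse covariance estimate $X_*$ solves
\begin{equation}\label{primal}
\underset{X\succ0}{\text{minimize}}\quad f(X)=-\log\det X+\la S,X\ra+\lambda\|X\|_1,
\end{equation}
where $\|X\|_1=\sum_{i,j}|X_{ij}|$. The covariance estimate $Y_*=X_*^{-1}$ solves the dual problem
\begin{equation}\label{dual}
\underset{Y\succ0}{\text{maximize}}\quad\log\det Y\qquad\text{subject to}\quad |Y_{ij}-S_{ij}|\le\lambda\ \text{ for all }i,j.
\end{equation}
The estimated partial correlations are $\rho_{ij}=-X_{*ij}/\sqrt{X_{*ii}X_{*jj}}$ for $i\neq j$, and their support is the estimated graph.

Dalal and Rajaratnam \cite{gama} designed the dual algorithm G-AMA for the ill-conditioned instances that real data produce. Their hardest example is a temperature field with $p=1732$ sites and $n=157$ years, for which $Y_*$ has condition number between about $600$ and $7000$. Such ill-conditioning is built into spatial data, because neighbouring sites become almost perfectly correlated as the grid is refined. These problems can now be solved accurately, and the resulting graphs are used in climate reconstruction \cite{graphem}. It has remained unclear what the graphs describe.

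We answer this question in the infill regime, where $p$ grows while the domain, $n$ and $\lambda$ stay fixed. The estimate forgets the local conditional independence structure of the field. In its place it produces the Laplacian of a geometric graph with a universal weight profile. For example, if $S_{ij}=\exp\{-(i-j)^2/(2p^2)\}$ and $0.2\le\lambda<1$, then
\begin{equation}\label{example}
\frac1p\sum_{i\ne j}\left|\rho_{ij}-\frac{2}{3m}\Big(1-\frac{|i-j|^3}{m^3}\Big)^{+}\right|\longrightarrow0,\qquad m=(12\lambda p^2)^{1/3}.
\end{equation}
The bandwidth $m$ increases with the penalty. Our main result, Theorem \ref{main}, gives the corresponding limit in every dimension. It allows nonstationary fields, irregular sites, and sample as well as population correlations.

It was also proposed in \cite{gama} to impose domain knowledge, such as weak dependence between distant sites, through bounds on the entries of $Y$. We prove our theorem in this generality. The bounds affect the limit only through the size and shape of the ellipsoidal neighbourhoods.

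Section 1.1 reviews prior work. Section 2 formulates the model and the two variational problems that describe the limit. Section 3 states the convergence results and their consequences, and Section 4 extends them to bound constraints. Section 5 works out three examples. Proofs are in the appendix.

\subsection{Prior Work}
Related results fall into two classes. To our knowledge, none identifies a limit of (\ref{primal}) under infill sampling.

\subsection*{Statistical Theory of the Graphical Lasso}
The standard consistency theorems \cite{rothman,ravikumar} assume eigenvalue bounds or an incoherence condition and let $n\to\infty$. Eigenvalue bounds cannot hold uniformly under infill sampling. Failure under strong latent dependence is documented in \cite{heinavaara}, and other estimators can learn certain ill-conditioned models \cite{kelner}. Explicit descriptions of $X_*$ through thresholding are known under conditions suited to very sparse solutions \cite{fattahi}. Waghmare, Masak and Panaretos \cite[Section 5.3]{functional} observe that the graphical lasso is unstable under grid refinement. That paper and \cite{continuous} construct different estimators for the continuum.

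\subsection*{Graph Learning and Regularized Transport}
Lawrence \cite{lawrence} uses maximum entropy Gaussian fields and $\ell_1$ penalties for manifold learning. Ying, Cardoso and Palomar \cite{ying} prove that if $X$ is \emph{constrained} to be a Laplacian, a large $\ell_1$ penalty gives a complete graph. In our setting the Laplacian structure emerges without being imposed. The closest limit theorems concern quadratically regularized optimal transport \cite{zhang,garriz}, which has the same bandwidth exponent and a parabolic profile. Section 3.2 explains the difference.

\section{The infill limit: a local and a global variational problem}
\subsection{Methodology and problem formulation}
Let $M$ be a compact connected $d$ dimensional Riemannian manifold, possibly with boundary or corners, such as a cube or a sphere. Let $\mu$ be a probability measure on $M$ with a smooth positive density. For each $p$ we are given sites $x_1,\dots,x_p\in M$, and $S_{ij}=k(x_i,x_j)$ for a fixed kernel $k$. Put
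\[
h=p^{-1/(d+2)},\qquad\text{so that}\qquad ph^2=h^{-d},\quad ph^d=h^{-2}.
\]
We make two assumptions.
\begin{itemize}
\item[(A1)] $M$ can be partitioned into cells $U_1,\dots,U_p$ of measure $1/p$ such that $\max_i\sup_{x\in U_i}\dist(x,x_i)=o(h)$.
\item[(A2)] The kernel $k$ is $C^2$ and positive semidefinite, with $k(x,x)=1$. Define the quadratic form $g$ in local coordinates by $1-k(x,x+z)=\frac12z^Tg(x)z+o(|z|^2)$. For every interior point $x$ we have $g(x)\succ0$, and $|k(x,y)|<1$ for all $y\ne x$.
\end{itemize}
Assumption (A1) holds for regular grids. It also holds almost surely for independent sites with law $\mu$ in a Lipschitz domain, or a bi-Lipschitz image of one. For $d\ge2$ such sites admit cells of size $O(p^{-1/d}\log p)$ \cite{gts}, and for $d=1$ the quantile coupling gives $O(p^{-1/2}\log p)$.

Assumption (A2) covers sample correlations. Let $Z(x)\in\R^n$ collect $n\ge2d+2$ independent copies of a centred Gaussian field with $C^2$ paths, and let $k(x,y)=\la Z(x),Z(y)\ra/(|Z(x)||Z(y)|)$. Suppose that $(Z_1(x),\nabla Z_1(x))$ and $(Z_1(x),Z_1(y))$, $x\ne y$, are nondegenerate. A failure of (A2) requires a solution of $Z(x)=tZ(y)$ with $x\neq y$, or of $DZ(x)v=tZ(x)$ with $|(v,t)|=1$. Each system has more equations than unknowns, so almost surely it has no solution by Bulinskaya's lemma \cite[Proposition 6.11]{azais}.

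It is convenient to work with
\[
W=I-2\lambda X,\qquad \E(X)=f(X)-p-p\log(2\lambda),\qquad\E_*=\E(X_*).
\]
Let $\eta(t)=-t-\log(1-t)$, which is convex and nonnegative. Direct substitution gives
\begin{equation}\label{split}
\E(X)=\tr\eta(W)+(1-\lambda)\la S,X\ra+\frac12\sum_{i\ne j}\big(|W_{ij}|-S_{ij}W_{ij}\big).
\end{equation}
All three terms are nonnegative. The first spreads the weight of each row over many entries, and the third confines it to nearby sites. Given these, the second forces each row to have total weight close to one.

A \emph{unit chart} is a chart in which $\mu$ is Lebesgue measure. Such charts exist near every interior point: replace the first coordinate by the integral of the density along it. A \emph{cube} is an open coordinate cube $Q$ of a unit chart whose closure lies in that chart and in the interior of $M$. We view a $p\times p$ matrix $A$ as the step function $A(x,y)=A_{ij}$ on $U_i\times U_j$, and magnify it near the diagonal by setting
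\[
A^Q(x,z)=h^{-2}A(x,x+hz)\,\mathbf 1\{x+hz\in Q\},\qquad x\in Q,\ z\in\R^d.
\]

\subsection{The local problem}
Let $\cP$ be the set of even probability densities on $\R^d$, and write $\hat w(\xi)=\int e^{i\xi\cdot z}w(z)\,dz$. For $w\in\cP$ and a $d\times d$ matrix $B\succeq0$, define
\begin{equation}\label{local}
\cH(w)=\int\eta(\hat w(\xi))\frac{d\xi}{(2\pi)^d},\qquad J_B(w)=\cH(w)+\frac12\int z^TBz\,w(z)\,dz.
\end{equation}
We write $e_d=\inf_{\cP}J_I$ and $\gamma(B)=(\det B)^{1/(d+2)}$.

\subsection{The global problem}
Call a continuous map $\psi:M\to\ell^2$ \emph{admissible} if, for all $x,y$,
\[
|\psi(x)|^2=1-\lambda,\qquad|\la\psi(x),\psi(y)\ra-k(x,y)|\le\lambda.
\]
Then $|\psi(x)-\psi(y)|^2\le2(1-k(x,y))$. So $\psi$ is Lipschitz, and by Rademacher's theorem for Hilbert space valued maps it is differentiable almost everywhere, with $g_\psi:=D\psi^TD\psi\preceq g$. The global problem is to maximize
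\begin{equation}\label{global}
\A(\psi)=\int_M\gamma(B_\psi)\,d\mu,\qquad B_\psi=\frac{g-g_\psi}{2\lambda}.
\end{equation}
Determinants are computed in unit charts and do not depend on the chart. The problem is concave in the kernel $\la\psi(x),\psi(y)\ra$. This kernel will be the smooth part of $Y_*$. The remaining local variation $g-g_\psi$ is supplied by oscillations on the scale $h$, much as in Nash's embedding construction \cite{nash}.

\section{Convergence analysis and the universal profile}
We first solve the local problem. We then give estimates valid for finite $p$, and finally matching asymptotic bounds on the optimal value, from which the limit follows.

\begin{lemma}\label{profile}
The functional $J_I$ has a unique minimizer $w_d\in\cP$, and $0<e_d<\infty$. The minimizer is continuous and radial. It is positive and concave on a ball $\{|z|<R_d\}$ and zero elsewhere. For every $B\succeq0$ we have $\inf J_B=e_d\gamma(B)$, and for $B\succ0$ the unique minimizer is
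\[
w_B(z)=\gamma(B)\,w_d\big(\gamma(B)^{-1/2}B^{1/2}z\big).
\]
In dimension one, $R_1=6^{1/3}$, $e_1=2/R_1$ and $w_1(z)=\frac{2}{3R_1}\big(1-|z|^3/R_1^3\big)^+$.
\end{lemma}
\begin{proof}See Appendix \ref{p:profile}.\end{proof}

The next two results do not use (A1) or (A2).

\begin{lemma}\label{rows}
Let $S$ be any correlation matrix, and let $X\succ0$ satisfy $\E(X)\le\eps p$ with $\eps\le1$. Put $s_i=\sum_j|W_{ij}|$, and obtain $\widetilde W$ from $W$ by setting to zero the rows and columns with $s_i>2$. Then
\[
\sum_i|W_{ii}|+\sum_i|s_i-1|+\|W-\widetilde W\|_1\le Cp\sqrt\eps,\qquad\|\widetilde W\|_F^2\le18\eps p.
\]
The constant $C$ depends only on $\lambda$, and is absolute for $\lambda\le1/2$.
\end{lemma}
\begin{proof}See Appendix \ref{p:rows}.\end{proof}

\begin{theorem}\label{finite}
Let $S$ be a correlation matrix, let $0<\lambda\le1/2$, and let $d,\Lambda>0$ be real numbers. Suppose that for each $r\in(0,1]$ the variables can be split into at most $\Lambda r^{-d}$ groups within which $S_{ij}\ge1-r^2$. Put $m=(\lambda^dp^2/\Lambda^2)^{1/(d+2)}$. There is a constant $C_d$ such that, if $m\ge C_d$, then $\E_*\le C_dp/m$ and the graph of $X_*$ has average degree at least $m/C_d$.
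\end{theorem}
\begin{proof}See Appendix \ref{p:finite}.\end{proof}

From now on assume (A1) and (A2), fix $\lambda\in(0,1)$, and let $p\to\infty$.

\begin{lemma}\label{lower}
Let $\psi$ be admissible and let $X=X_p\succ0$ satisfy $\E(X)=O(h^{-d})$. Then $\liminf h^d\E(X)\ge e_d\A(\psi)$. If in addition $B_\psi\succ0$ almost everywhere and $h^d\E(X)\to e_d\A(\psi)$, then $W^Q(x,z)\to w_{B_\psi(x)}(z)$ in $L^1(Q\times\R^d)$ for every cube $Q$.
\end{lemma}
\begin{proof}See Appendix \ref{p:lower}.\end{proof}

\begin{lemma}\label{upper}
Every sequence $p\to\infty$ has a subsequence along which, for some admissible $\psi$,
\[
Y_*(x,y)\to\la\psi(x),\psi(y)\ra\ \text{ in }L^2(\mu\otimes\mu),\qquad\limsup h^d\E_*\le e_d\A(\psi).
\]
\end{lemma}
\begin{proof}See Appendix \ref{p:upper}.\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{main}
Assume (A1) and (A2), and fix $\lambda\in(0,1)$.
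\begin{itemize}
\item[(a)] The functional $\A$ attains its maximum $\A_*$. All maximizers have the same field $B_\psi=B$ almost everywhere, and $B\succ0$ almost everywhere.
\item[(b)] The optimal value satisfies $\E_*=(e_d\A_*+o(1))\,p^{d/(d+2)}$. The step functions $Y_*$ are precompact in $L^2(\mu\otimes\mu)$, and every limit point equals $\la\psi(x),\psi(y)\ra$ for a maximizer $\psi$.
\item[(c)] Let $X=X_*$, or more generally let $X\succ0$ satisfy $\E(X)\le\E_*+o(p^{d/(d+2)})$. Then $p^{-1}\sum_i|W_{ii}|\to0$, $p^{-1}\|W\|_1\to1$, and for every cube $Q$,
\begin{equation}\label{limit}
\int_Q\int_{\R^d}\big|W^Q(x,z)-w_{B(x)}(z)\big|\,dz\,dx\longrightarrow0.
\end{equation}
For $X=X_*$ we also have $p^{-1}\sum_{i\ne j}|\rho_{ij}-W_{ij}|\to0$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{p:main}.\end{proof}

Disjoint cubes exhaust $M$ up to a null set and each $w_B$ has mass one. Hence (\ref{limit}) accounts for all but $o(p)$ of the total weight $\|W\|_1\sim p$. In this $\ell_1$ sense,
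\[
\rho_{ij}\approx h^2\,w_{B(x_i)}\Big(\frac{x_j-x_i}{h}\Big).
\]
For a typical site $x$, all but a vanishing fraction of the sites in an ellipsoid around $x$ are neighbours of $x$, and its other edges have vanishing total weight. If $V_d$ is the volume of the ball of radius $R_d$, the number of sites in this ellipsoid is asymptotic to
\begin{equation}\label{degree}
\deg(x)=V_d\,p^{2/(d+2)}/\gamma(B(x)).
\end{equation}

\subsection{Connections to G-AMA}
G-AMA is usually started at $S+\lambda I$ and stopped on the duality gap \cite{gama}. For a sample of fixed size, $\log\det(S+\lambda I)=p\log\lambda+O(\log p)$, so this starting point is suboptimal by $(\log2+o(1))p$. The matrix $(1-\lambda)S+2\lambda I$ is also feasible, and it is suboptimal by at most $\E_*=O(p^{d/(d+2)})$. Part (c) applies to the primal output of any solver whose duality gap is $o(p^{d/(d+2)})$. Part (b) shows that the condition number of $Y_*$ grows at least linearly in $p$, since the limit kernels are nonzero.

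\subsection{Connections to regularized transport and liquid state theory}
Replacing $\eta(t)$ by its leading term $t^2/2$ in (\ref{local}) gives the parabolic profile of quadratically regularized transport \cite{zhang,garriz}. That approximation is not valid here, because all the traces $\tr W^j$, $j\ge2$, contribute at the same order. The global problem (\ref{global}) is a second difference: even the local cost matrix $B$ depends on correlations between distant sites.

The optimality condition for (\ref{local}) prescribes a quadratic covariance inside a ball and zero inverse covariance outside it. This has the form of the Ornstein--Zernike equation with a Percus--Yevick type closure. Our solution for $d=1$ uses Wiener--Hopf factorization, as Baxter \cite{baxter} did for fluids.

\subsection{Choice of penalty parameter and statistical interpretation}
Write $k(x,y)=\la\varphi(x),\varphi(y)\ra$. If $\psi$ is admissible for $\lambda$ and $0<t<1$, then $(\sqrt{1-t}\,\varphi,\sqrt t\,\psi)$ is admissible for $t\lambda$ and has the same field $B_\psi$. Therefore $\A_*$ is nonincreasing in $\lambda$. The harmonic mean of (\ref{degree}), which equals $V_dp^{2/(d+2)}/\A_*$, is thus \emph{nondecreasing} in $\lambda$. This concerns the edges that carry weight in the limit. It does not predict the raw count of nonzero entries at a given $p$, which falls with $\lambda$ in the experiments of \cite{gama}.

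Theorem \ref{main} applies to population correlations, so more data do not remove the effect at a fixed penalty. By Theorem \ref{finite}, if $\Lambda$ is bounded and $\lambda\le1/2$, a graph of bounded average degree requires $\lambda=O(p^{-2/d})$.

\section{Generalized bound constraints}
\subsection{Methodology}
Following \cite{gama}, we replace the constraints in (\ref{dual}) by
\begin{equation}\label{box}
Y_{ii}=a+\nu,\qquad l_{ij}\le Y_{ij}\le u_{ij}\quad(i\ne j),
\end{equation}
where $a,\nu>0$, $l_{ij}=l(x_i,x_j)$ and $u_{ij}=u(x_i,x_j)$. With $t^\pm=\max(\pm t,0)$, the primal objective becomes (see also \cite{lz})
\[
f(X)=-\log\det X+(a+\nu)\tr X+\sum_{i\ne j}\big(u_{ij}X_{ij}^+-l_{ij}X_{ij}^-\big).
\]
Arbitrary bounds need not be feasible, so we assume the following.
\begin{itemize}
\item[(A3)] The functions $l,u$ are continuous and symmetric, $l$ is $C^2$ near the diagonal, and $l(x,x)=a$. For some $\theta>0$ and some kernel $k$ satisfying (A2),
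\[
l+\theta(1-k)\le ak\le u-\theta(1+k).
\]
\end{itemize}
Problem (\ref{dual}) is the case $l=k-\lambda$, $u=k+\lambda$, $a=1-\lambda$, $\nu=2\lambda$, $\theta=\lambda$. Taking $\nu=\lambda$ gives the graphical lasso with unpenalized diagonal. Domain knowledge $|Y_{ij}|\le b(x_i,x_j)$ for $i\neq j$ corresponds to $l=\max(k-\lambda,-b)$ and $u=\min(k+\lambda,b)$. It satisfies (A3) for any continuous symmetric $b>(1-\lambda)|k|$.

\subsection{Convergence Analysis}
Put $W=I-\nu X$ and $\E(X)=f(X)-p-p\log\nu$, and define $g$ by $a-l(x,x+z)=\frac12z^Tg(x)z+o(|z|^2)$. Call a continuous $\psi$ admissible if $|\psi|^2=a$ and $l(x,y)\le\la\psi(x),\psi(y)\ra\le u(x,y)$, and put $B_\psi=(g-g_\psi)/\nu$. For Problem (\ref{dual}) these are the earlier definitions.

\begin{theorem}\label{general}
Under (A1) and (A3), all conclusions of Theorem \ref{main} hold for the constraints (\ref{box}), with the same profile $w_d$ and constant $e_d$.
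\end{theorem}
\begin{proof}The appendix proves Theorem \ref{main} in this generality.\end{proof}

\section{Examples}
\subsection{Positively correlated fields}
If $k\ge1-2\lambda$ everywhere, a constant $\psi$ is admissible. It is optimal because $B_\psi\preceq g/(2\lambda)$ always holds. Hence $B=g/(2\lambda)$, and the limit depends on the field only through $g$. The degree (\ref{degree}) is then proportional to $\lambda^{d/(d+2)}$.

For $M=[0,1]$, $x_i=i/p$ and $k(x,y)=e^{-(x-y)^2/2}$, we have $g=1$ and $k>0.6$. For $\lambda\ge0.2$ the support of $w_B$ has radius $(12\lambda)^{1/3}$, which gives (\ref{example}).

\subsection{Many variables and few samples}
No spatial structure is needed. Take $n\ge2$ observations of $p$ independent Gaussian variables with known mean zero. The normalized data vectors $x_i$ are uniform on the sphere $\mathbb S^{n-1}$, and $S_{ij}=\la x_i,x_j\ra$. Problem (\ref{primal}) is equivariant under sign changes of the variables, so we may move all $x_i$ into a closed hemisphere $M$. Then (A1) and (A2) hold almost surely with $d=n-1$.

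For $x$ on the equator, an admissible $\psi$ has $\la\psi(x),\psi(-x)\ra\le-(1-\lambda)$, so $\psi(-x)=-\psi(x)$. Thus $\psi$ extends to an odd Lipschitz map on the sphere. The Poincar\'e inequality gives $\int\tr(g^{-1}g_\psi)\,d\mu\ge d(1-\lambda)$, that is, $\int\tr(g^{-1}B_\psi)\,d\mu\le d/2$. Since $\det g$ is constant in unit charts, the arithmetic--geometric mean and Jensen inequalities show that $\psi(x)=\sqrt{1-\lambda}\,x$ is optimal. So $B=g/2$, and the weight is carried by the pairs with
\[
\arccos|S_{ij}|<R_{n-1}\big(|\mathbb S^{n-1}|/p\big)^{1/(n+1)}.
\]
The limiting partial correlations are the same for every $\lambda\in(0,1)$.

\subsection{A Markov chain}
Let $S_{ij}=e^{-|i-j|/p}$, the exact correlation matrix of a sampled Ornstein--Uhlenbeck process. Its true graph is a path. The kernel is not smooth, but Theorem \ref{finite} applies with $d=\Lambda=2$. For $\lambda\le1/2$ and large $\lambda p$, the estimated graph has average degree at least a constant times $\sqrt{\lambda p}$.

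\section{Conclusion}
On a densely sampled smooth field, the graphical lasso at a fixed penalty is asymptotically a kernel graph Laplacian. The data, the penalty and any bound constraints determine a field of ellipsoids, and the weights inside the ellipsoids follow a universal profile. Local neighbourhoods in such a graph are therefore no evidence of a Markov property. We have not obtained a rate in (\ref{limit}), a closed form of $w_d$ for $d\ge2$, or a count of the remaining edges of negligible weight.

\appendix
\section{Normalization and Basic Inequalities}
We work with the constraints (\ref{box}) and write $S_{ij}=k(x_i,x_j)$. Divide $Y,l,u,a,\theta,g$ by $\nu$, divide $\psi$ by $\sqrt\nu$, and multiply $X$ by $\nu$. This leaves $W$, $\E$ and $B_\psi$ unchanged, so we assume $\nu=1$ and $W=I-X$. Then $\E=H+G$, where
\[
H(X)=\tr X-\log\det X-p=\tr\eta(W),\qquad G(X)=\max_{Y\text{ in }(\ref{box})}\la Y-I,X\ra.
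\]
The matrix $aS+I\succ0$ is feasible, so the dual maximizer $Y_*$ exists. Its first order condition is $\max_Y\la Y,Y_*^{-1}\ra=p$. Together with weak duality, this gives $X_*=Y_*^{-1}$ and $\E_*=\log\det Y_*$.

The function $G$ is convex. For any symmetric $L$ with diagonal entries $a$,
\begin{equation}\label{slack}
G(X)=\la L,X\ra+\sum_{i\ne j}\big[(L_{ij}-l_{ij})W_{ij}^++(u_{ij}-L_{ij})W_{ij}^-\big].
\end{equation}
Taking $L=aS$ and using (A3) gives the general form of (\ref{split}),
\begin{equation}\label{coercive}
\E(X)\ge H(X)+a\la S,X\ra+\theta\sum_{i\ne j}\big(|W_{ij}|-S_{ij}W_{ij}\big).
\end{equation}
If $P$ is symmetric with nonnegative entries and unit row sums, then
\begin{equation}\label{stoch}
G(I-P)=\sum_{i,j}(a-l_{ij})P_{ij}.
\end{equation}
Since $l$ is symmetric and constant on the diagonal, its gradient vanishes there. Hence $0\le a-l(x,y)\le C\dist(x,y)^2$.

We identify $\R^p$ isometrically with a subspace of $L^2(\mu)$ by sending the $i$th basis vector to $\sqrt p\,\mathbf 1_{U_i}$. A matrix $A$ then becomes the integral operator with kernel $pA(x,y)$.

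Let $A$ be self-adjoint of finite rank, and let $\zeta\ge0$ be convex on an interval containing $0$ and the spectrum, with $\zeta(0)=0$. For mutually orthogonal projections $P_j$,
\begin{equation}\label{pinch}
\sum_j\tr\zeta(P_jAP_j)\le\tr\zeta(A).
\end{equation}
This follows by applying Jensen's inequality $\zeta(\la v,Av\ra)\le\la v,\zeta(A)v\ra$ to the unit eigenvectors of the blocks.

The Fourier estimates below are inequalities of Berezin type \cite{berezin}. We also borrow the idea of two-scale weak limits \cite{allaire}, and the lower semicontinuity argument for nonlocal Dirichlet forms \cite{bbm}.

\section{Lemmas and Proofs from Sections 3 and 4}
\subsection{Proof of Lemma \ref{profile}}\label{p:profile}
\emph{Existence and scaling.} A Gaussian density has finite $J_I$. Since $\eta(t)\ge t^2/8$ on $[-1,1)$, we have $\cH(w)\ge\|w\|_2^2/8$. A minimizing sequence is therefore tight and bounded in $L^2$. A subsequence converges weakly to some $w\in\cP\cap L^2$, with pointwise convergence of Fourier transforms. By Fatou's lemma $w$ is a minimizer, and so $e_d>0$. Strict convexity makes it unique, hence radial.

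For $B\succ0$, let $A=\gamma(B)^{-1/2}B^{1/2}$, so that $\det A=\gamma(B)$. A change of variables gives $J_B(\gamma(B)v(A\,\cdot))=\gamma(B)J_I(v)$. This proves the claims for $B\succ0$. For singular $B$, use $0\le J_B\le J_{B+tI}$ and let $t\downarrow0$.

\emph{Optimality condition.} Since $w$ is a density, $1-\hat w(\xi)\ge c\min(1,|\xi|^2)$. By dominated convergence the radial function
\[
b(z)=\int\frac{\hat w(\xi)^2}{1-\hat w(\xi)}\,(1-\cos\xi\cdot z)\,\frac{d\xi}{(2\pi)^d}
\]
is continuous, and it is $o(|z|^2)$ at infinity.

Let $v\in\cP\cap L^2$ have finite second moment, and put $w^t=w+t(v-w)$. We may differentiate $\cH(w^t)$ under the integral at $t=0+$, because $1-\hat w^t\ge(1-t)(1-\hat w)$, $|\hat v-\hat w|\le C|\xi|^2$, and $\hat v,\hat w\in L^2$. As $\eta'(t)=t+t^2/(1-t)$, we obtain
\[
\int\big(w+\tfrac12|z|^2-b\big)(v-w)\,dz\ge0.
\]
So for a suitable constant $c_0$, the function $q=\frac12|z|^2-b-c_0$ satisfies $w+q\ge0$ and $w(w+q)=0$ almost everywhere. That is, $w=q^-$. Since $q$ is continuous and tends to infinity, $w$ is continuous with compact support.

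\emph{Concavity.} Put $\sigma=q^+=w+q$ and $c_1=\frac12\int|z|^2w$. The definition of $b$ gives $w*b-b=w*w$. Hence
\begin{equation}\label{obstacle}
q=w*\sigma-c_1.
\end{equation}
We use second differences, as in the theory of obstacle problems \cite{caffarelli}. Fix $e\ne0$ and let $D(z)=\sigma(z+e)+\sigma(z-e)-2\sigma(z)$. By the Riemann--Lebesgue lemma, $D(z)\to|e|^2$ as $|z|\to\infty$.

Suppose $\min D<0$, and let $z_0$ be a minimum point of largest norm. Then $\sigma(z_0)>0$, so $\sigma(z_0)=q(z_0)$. From $\sigma\ge q$ and (\ref{obstacle}) we get $D(z_0)\ge(w*D)(z_0)$. Thus $z_0\pm y$ are minimum points whenever $w(y)>0$. For $y\neq0$ one of them has larger norm than $z_0$, a contradiction.

So $\sigma$ is convex, and by (\ref{obstacle}) so is $q$. Therefore $w=q^-$ is positive and concave on a ball and zero elsewhere.

\emph{Dimension one.} Consider the symmetric random walk with step density $w$. Its first positive value has a probability density $\phi$ on $(0,\infty)$. The Wiener--Hopf factorization \cite[XII.3 and XVIII.3]{feller} states that
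\begin{equation}\label{wh}
1-\hat w=|1-\hat\phi|^2,
\end{equation}
and that $\phi(z)=\int_{[0,\infty)}w(z+y)\,U(dy)$, where $U=\sum_{j\ge0}\phi^{*j}$ is locally finite. So $\phi$ is bounded with compact support.

Now let $\phi$ be any bounded, compactly supported density on $(0,\infty)$, related to some $w\in\cP$ by (\ref{wh}). Expanding at $\xi=0$ gives $\frac12\int z^2w=(\int z\phi)^2$. For $0<t<1$,
\[
\eta\big(1-|1-t\hat\phi|^2\big)=t^2|\hat\phi|^2+2\operatorname{Re}\sum_{j\ge2}t^j\hat\phi^{\,j}/j.
\]
For $j\ge2$ we have $\int\hat\phi^{\,j}=2\pi\phi^{*j}(0)=0$. Integrate and let $t\uparrow1$. Dominated convergence applies, since $|1-t\hat\phi|\ge t|1-\hat\phi|\ge c\min(1,|\xi|)$. The result is
\[
J_I(w)=\int\phi^2+\Big(\int z\phi\Big)^2.
\]
The right side is convex in $\phi$. Among densities on $(0,\infty)$ it is minimized by $\phi_0(z)=\frac2R(1-z/R)^+$ with $R^3=6$, because its gradient $2\phi_0(z)+2Rz/3$ is constant on $[0,R]$ and larger beyond. The minimum value is $2/R$. The function that (\ref{wh}) associates with $\phi_0$ is
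\[
\phi_0(|z|)-\int_0^\infty\phi_0(t)\phi_0(t+|z|)\,dt=\frac2{3R}\big(1-|z|^3/R^3\big)^+.
\]
It belongs to $\cP$, so it is the minimizer.\qed

\subsection{Proof of Lemma \ref{rows}}\label{p:rows}
Each term in (\ref{coercive}) is at most $\eps p$. Constants below depend only on lower bounds for $a$ and $\theta$. For Problem (\ref{dual}) the normalized values are $a=(1-\lambda)/(2\lambda)$ and $\theta=1/2$.

By (\ref{pinch}), $\sum_i\eta(W_{ii})\le\eps p$. Since $|t|\le C(\sqrt{\eta(t)}+\eta(t))$, this gives $\sum_i|W_{ii}|\le Cp\sqrt\eps$. Next,
\begin{equation}\label{rowid}
s_i-1=|W_{ii}|-W_{ii}+\sum_{j\ne i}\big(|W_{ij}|-S_{ij}W_{ij}\big)-(XS)_{ii}.
\end{equation}
Summing over $i$ and using $\tr XS\ge0$ shows that $\|X\|_1\le Cp$. Let $\Delta$ be the diagonal matrix of the signs of $(XS)_{ii}$. By the Cauchy--Schwarz inequality,
\[
\sum_i|(XS)_{ii}|=\tr(\Delta XS)\le\la S,X\ra^{1/2}\la\Delta S\Delta,X\ra^{1/2}\le(\eps p/a)^{1/2}\|X\|_1^{1/2}.
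\]
Now (\ref{rowid}) gives $\sum_i|s_i-1|\le Cp\sqrt\eps$. Moreover $\|W-\widetilde W\|_1\le2\sum_{s_i>2}s_i\le4\sum_i|s_i-1|$.

The spectrum of $\widetilde W$ lies in $[-2,1)$, where $\eta''\ge1/9$. Hence $\|\widetilde W\|_F^2\le18\tr\eta(\widetilde W)\le18H(X)$ by (\ref{pinch}).\qed

\subsection{A multiscale test matrix}
\begin{lemma}\label{chain}
Let $D\ge a$. Suppose that for each $r\in(0,1]$ the indices can be split into at most $\Lambda r^{-d}$ groups within which $a-l_{ij}\le Dr^2$. Then for each $r\in(0,1]$ there is a matrix $0\preceq T\prec I$ with
\[
\rank T\le C_d\Lambda r^{-d},\qquad-\log\det(I-T)\le C_d\Lambda r^{-d},\qquad G(I-T)\le2Dpr^2.
\]
In particular, $\E_*\le C_d\Lambda r^{-d}+2Dpr^2$.
\end{lemma}
\begin{proof}
For $j\ge0$, let $P_j$ be the projection that averages over the groups at scale $2^jr$, with $P_j=0$ if $2^jr>1$. Put $T=\frac78\sum_{j\ge0}8^{-j}P_j$. By (\ref{stoch}) and $G(I)=ap$, we have $G(I-P_j)\le Dp4^jr^2$ for all $j$. Convexity gives the bound on $G$.

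The common kernel of the $P_j$ with $j\ge m$ has codimension at most $C_d\Lambda(2^mr)^{-d}$. On it the quadratic form of $I-T$ is at least $8^{-m}$ times the squared norm. So $I-T$ has at most $C_d\Lambda(2^mr)^{-d}$ eigenvalues below $8^{-m}$. The case $m=0$ bounds the rank, and summing over $m$ bounds the determinant. Finally, $H(I-T)\le-\log\det(I-T)$.
\end{proof}
Under (A3), covering $M$ by balls verifies the hypothesis with $\Lambda$ and $D$ independent of $p$. Taking $r=h$ gives
\begin{equation}\label{apriori}
\E_*=O(h^{-d}).
\end{equation}

\subsection{Proof of Theorem \ref{finite}}\label{p:finite}
Here $a-l_{ij}=(1-S_{ij})/(2\lambda)$. Apply Lemma \ref{chain} with $D=1/(2\lambda)$ and $r^2=\lambda/m$. Then $\Lambda r^{-d}=2Dpr^2=p/m$, so $\E_*\le\eps p$ with $\eps=C_d/m$.

For large $m$, Lemma \ref{rows} shows that the off-diagonal entries of $\widetilde W$ have absolute sum at least $p/2$ and sum of squares at most $18\eps p$. By the Cauchy--Schwarz inequality, at least $p/(72\eps)$ of them are nonzero.\qed

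\subsection{Proof of Lemma \ref{lower}}\label{p:lower}
Fix a countable family of disjoint cubes that covers $M$ up to a null set. It can be chosen to contain any given cube. It suffices to prove both claims along a further subsequence of an arbitrary subsequence. Lemma \ref{rows} applies with $\eps=O(h^2)$.

\emph{Step 1: weak limits.} For a cube $Q$ of the family, let $\omega_p=\widetilde W^Q$, and let $\mathsf W_Q$ be the compression of the operator $\widetilde W$ to $L^2(Q)$. Then
\[
\|\omega_p\|_{L^2}^2=h^d\|\mathsf W_Q\|_{HS}^2=O(1),\qquad\int|\omega_p(x,z)|\,dz\le2.
\]
Pass to a subsequence along which, for every $Q$, $\omega_p$ converges weakly in $L^2$ to some $\omega$ and $\|\omega_p-\omega\|_{L^2}^2$ converges to some $\delta_Q$.

By (A2), for $x$ near $\overline Q$ and all $y$, we have $1-k(x,y)\ge c_Q\dist(x,y)^2$ and $1+k(x,y)\ge c_Q$. So (\ref{coercive}) gives
\[
\sum_{i:\,U_i\cap Q\ne\emptyset}\ \sum_{j\ne i}\big(\dist(x_i,x_j)^2|W_{ij}|+W_{ij}^-\big)\le C_Q\,ph^2.
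\]
Together with Lemma \ref{rows} and (A1), this implies
\begin{equation}\label{tight}
\|\omega_p^-\|_{L^1}\to0,\qquad\limsup_p\int_Q\int_{|z|>t}|\omega_p|\le C_Q/t^2.
\end{equation}
It also implies $\int\omega_p(x,z)\,dz\to1$ in $L^1(Q)$. Indeed, the absolute row sums tend to one in mean. Weight that leaves $Q$ either starts within distance $\sqrt h$ of $\partial Q$ or travels at least that far, and both parts are negligible.

By symmetry, $\omega_p(x,-z)=\omega_p(x-hz,z)$ whenever $x-hz\in Q$, so $\omega$ is even in $z$. Therefore $\omega(x,\cdot)\in\cP$ for almost every $x$.

\emph{Step 2: the term $G$.} Let $L(x,y)=\la\psi(x),\psi(y)\ra$ and
\[
c(x,y)=L(x,y)-l(x,y)=a-l(x,y)-\tfrac12|\psi(x)-\psi(y)|^2\ge0.
\]
By (\ref{slack}), $G(X)\ge\sum_{i,j}c(x_i,x_j)\widetilde W_{ij}^+$.

Suppose $\psi$ is differentiable at $x\in U_i$, and $x+hz\in U_j$. Then $x_i=x+o(h)$ and $x_j=x+hz+o(h)$, so $h^{-2}c(x_i,x_j)\to\frac12z^TB_\psi(x)z$. The convergence is bounded on $Q\times\{|z|\le t\}$, and therefore strong in $L^2$ there. Pairing with $\omega_p$ and letting $t\to\infty$ gives
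\begin{equation}\label{lowG}
\liminf h^dG(X)\ge\sum_Q\int_Q\int\tfrac12z^TB_\psi(x)z\,\omega(x,z)\,dz\,dx.
\end{equation}

\emph{Step 3: the term $H$.} The function $\zeta(t)=\eta(t)-t^2/18$ is convex and nonnegative on $[-2,1)$. By (\ref{pinch}),
\[
h^dH(X)\ge\sum_Q\Big(h^d\tr\zeta(\mathsf W_Q)+\tfrac1{18}\|\omega_p\|_{L^2}^2\Big).
\]
Divide $Q$ into dyadic subcubes $Q'$ of equal size. Again by (\ref{pinch}), $\tr\zeta(\mathsf W_Q)\ge\sum_{Q'}\tr\zeta(\mathsf W_{Q'})$. Let $v_\xi(x)=|Q'|^{-1/2}e^{i\xi\cdot x/h}\mathbf 1_{Q'}(x)$. Plancherel's theorem and Jensen's inequality give
\[
h^d\tr\zeta(\mathsf W_{Q'})=|Q'|\int\la v_\xi,\zeta(\mathsf W_{Q'})v_\xi\ra\frac{d\xi}{(2\pi)^d}\ge|Q'|\int\zeta\big(\la v_\xi,\mathsf W_{Q'}v_\xi\ra\big)\frac{d\xi}{(2\pi)^d}.
\]
By weak convergence and (\ref{tight}),
\[
\la v_\xi,\mathsf W_{Q'}v_\xi\ra=\frac1{|Q'|}\int_{Q'}\int_{x+hz\in Q'}\omega_p(x,z)e^{i\xi\cdot z}\,dz\,dx\longrightarrow\frac1{|Q'|}\int_{Q'}\hat\omega(x,\xi)\,dx.
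\]
Apply Fatou's lemma as $p\to\infty$. Then refine the subdivision, using the Lebesgue differentiation theorem and Fatou's lemma again. We obtain
\[
\liminf h^d\tr\zeta(\mathsf W_Q)\ge\int_Q\int\zeta(\hat\omega(x,\xi))\frac{d\xi\,dx}{(2\pi)^d}=\int_Q\cH(\omega(x,\cdot))\,dx-\tfrac1{18}\|\omega\|_{L^2}^2.
\]

\emph{Step 4: conclusion.} Since $\|\omega_p\|_{L^2}^2\to\|\omega\|_{L^2}^2+\delta_Q$, adding (\ref{lowG}) gives
\[
\liminf h^d\E(X)\ge\sum_Q\Big(\int_QJ_{B_\psi(x)}(\omega(x,\cdot))\,dx+\frac{\delta_Q}{18}\Big)\ge e_d\A(\psi),
\]
where the last step is Lemma \ref{profile}. If equality holds and $B_\psi\succ0$ almost everywhere, then every $\delta_Q$ is zero and $\omega(x,\cdot)=w_{B_\psi(x)}$ almost everywhere. Convergence in $L^2$ and (\ref{tight}) give convergence in $L^1$. Finally, $\|W^Q-\omega_p\|_{L^1}\le p^{-1}\|W-\widetilde W\|_1\to0$.\qed

\subsection{Proof of Lemma \ref{upper}}\label{p:upper}
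\emph{Step 1: the limit of $Y_*$.} Write $Y_*-I=Y_+-Y_-$, with $Y_\pm$ the spectral positive and negative parts. For $t\ge1$ we have $(1-1/t)^2\le2(t-1-\log t)$. Applied to the eigenvalues of $X_*$, this gives $\|Y_-\|_F^2\le2H(X_*)\le2\E_*$. By (\ref{apriori}), the numbers $\tau_i=(Y_-)_{ii}\in[0,1]$ have mean $O(h)$.

Write $Y_+=\sum_{m\geq1}\psi_p^m(\psi_p^m)^T$ with orthogonal vectors of nonincreasing length, padded with zeros. View $\psi^m_p$ as the step function equal to its $i$th entry on $U_i$, and put $\psi_p=(\psi_p^m)_{m\ge1}$. For $x\in U_i$ and $y\in U_j$, the constraints (\ref{box}) give
\begin{equation}\label{lip}
|\psi_p(x)|^2=a+\tau_i,\qquad|\psi_p(x)-\psi_p(y)|^2\le2(a-l_{ij})+2(\tau_i+\tau_j).
\end{equation}
So each $\psi_p^m$ is bounded, and it lies within $Cr+o(1)$ in $L^2(\mu)$ of its averages over any fixed finite partition of mesh $r$. Each coordinate sequence is therefore precompact. Along a subsequence, $\psi_p^m\to\psi^m$ in $L^2$ and almost everywhere for all $m$, and the step function $\tau$ tends to zero almost everywhere.

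By (\ref{lip}) and Fatou's lemma, $\psi=(\psi^m)$ satisfies $|\psi|^2\le a$ and $|\psi(x)-\psi(y)|^2\le2(a-l(x,y))$ on a set of full measure. It thus extends to a Lipschitz map on $M$.

The squared $L^2$ norms of the $\psi_p^m$ are nonincreasing with sum at most $a+1$. Hence the kernel $\sum_{m>N}\psi_p^m(x)\psi_p^m(y)$ has $L^2$ norm at most $(a+1)/\sqrt N$. The step function of $Y_*-Y_+=I-Y_-$ has $L^2$ norm at most $p^{-1/2}$. It follows that $Y_*(x,y)\to\la\psi(x),\psi(y)\ra$ in $L^2$. The limit lies between $l$ and $u$ almost everywhere, and so everywhere by continuity. In particular $|\psi(x)|^2\ge l(x,x)=a$, and $\psi$ is admissible.

\emph{Step 2: a sharpened duality inequality.} Fix $N$ and let $\Psi$ be the matrix with columns $\psi_p^1,\dots,\psi_p^N$. Then $\Psi\Psi^T\preceq Y_+\preceq Y_*$. For any $X\succ0$, let $t_1\ge\dots\ge t_p$ be the eigenvalues of $X^{1/2}Y_*X^{1/2}$. Then $\sum_{i\le N}t_i\ge\tr\Psi^TX\Psi$. Since $G(X)\ge\la Y_*-I,X\ra$, we also have $\E(X)-\E_*\ge\sum_i(t_i-1-\log t_i)$. Every term of this sum is nonnegative, and $t-1-\log t\ge(1-1/p)t-\log p$. Therefore
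\begin{equation}\label{sharp}
\E_*\le\E(X)-(1-1/p)\tr\Psi^TX\Psi+N\log p.
\end{equation}

\emph{Step 3: a test matrix.} Fix $\eps\in(0,1)$ and finitely many disjoint cubes $Q$ whose complement $Z$ has measure less than $\eps$. For each cube choose a compactly supported $w_Q\in\cP$ with $\cH(w_Q)<\infty$. Below, $C$ does not depend on these choices or on $N$, and $p$ is large.

Let $K(x,y)=h^{-d}w_Q((y-x)/h)$ if $x$ and $y$ lie in the same cube $Q$, and let $K=0$ otherwise. Put
\[
F_{ij}=p\int_{U_i}\int_{U_j}K\,d\mu\,d\mu,\qquad\beta_i=1-\sum_jF_{ij}\ge0.
\]
Then $\sum_i\beta_i\le\eps p$, and $\beta_i>0$ only if $x_i$ is within distance $O(h)$ of the closed set $Z$.

Choose a maximal $h$-separated subset of these sites. The balls of radius $h/2$ around its points are disjoint, have measure at least $ch^d$, and lie in a neighbourhood of $Z$ of measure less than $\eps$. So the indices with $\beta_i>0$ split into at most $C\eps h^{-d}$ groups of diameter at most $2h$. For $i,j$ in the same group $\Gamma$ put $E_{ij}=\beta_i\beta_j/\sum_{m\in\Gamma}\beta_m$, and put $E_{ij}=0$ otherwise. Then $E\succeq0$ and $\rank E\le C\eps h^{-d}$. The matrix $F+E$ is symmetric with nonnegative entries and unit row sums.

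Take $T$ from Lemma \ref{chain} with $r=\eps^{-1/4}h$, and define
\[
X=(1-\eps)(I-F-E)+\eps(I-T)\succeq\eps(I-T)\succ0.
\]

\emph{Step 4: the term $H$.} Let $X_0=I-(1-\eps)F$, so that $0\prec X_0\preceq2I$. The difference $X_0-X$ is positive semidefinite, of rank $s\le C\eps^{1/4}h^{-d}$. With eigenvalues in increasing order, the $(i+s)$th eigenvalue of $X$ is at least the $i$th eigenvalue of $X_0$. Bound the $s$ smallest eigenvalues of $X$ using $X\succeq\eps(I-T)$. Since $\tr X\le\tr X_0$, we get
\[
H(X)\le H(X_0)+s\log(2/\eps)-\log\det(I-T)\le H(X_0)+C\eps^{1/4}\log(2/\eps)\,h^{-d}.
\]

Let $v_1,\dots,v_p\in L^2(\mu)$ correspond to an orthonormal eigenbasis of $F$. The $m$th eigenvalue of $(1-\eps)F$ is
\[
(1-\eps)\sum_Q\int\hat w_Q(h\xi)\,\big|\widehat{v_m\mathbf 1_Q}(\xi)\big|^2\frac{d\xi}{(2\pi)^d}.
\]
This is an integral of $\hat w_Q$ against a measure of total mass at most one. Apply Jensen's inequality to $\eta$, using $\eta(0)=0$, and then Bessel's inequality $\sum_m|\widehat{v_m\mathbf 1_Q}(\xi)|^2\le|Q|$. This gives
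\[
H(X_0)\le h^{-d}\sum_Q|Q|\,\cH(w_Q).
\]

\emph{Step 5: the remaining terms.} By convexity, (\ref{stoch}) and Lemma \ref{chain},
\[
G(X)\le(1-\eps)\sum_{i,j}(a-l_{ij})F_{ij}+C\eps ph^2+C\eps pr^2.
\]
The last two terms are at most $C\eps^{1/2}h^{-d}$. By (A1),
\[
h^d\sum_{i,j}(a-l_{ij})F_{ij}\longrightarrow\sum_Q\int_Q\int\tfrac12z^Tg(x)z\,w_Q(z)\,dz\,dx.
\]

Since $I-F-E$ is a graph Laplacian with weights at least $F_{ij}$,
\[
h^d\tr\Psi^TX\Psi\ge\frac{1-\eps}2\sum_{m\le N}\sum_Q\int w_Q(z)\int_{Q\cap(Q-hz)}\Big|\frac{\psi_p^m(x+hz)-\psi_p^m(x)}h\Big|^2dx\,dz.
\]
For each $z$, the difference quotients converge to $z\cdot\nabla\psi^m$ in the sense of distributions on $Q$. Lower semicontinuity of the $L^2$ norm and Fatou's lemma give
\[
\liminf h^d\tr\Psi^TX\Psi\ge\frac{1-\eps}2\sum_{m\le N}\sum_Q\int_Q\int|z\cdot\nabla\psi^m(x)|^2\,w_Q(z)\,dz\,dx.
\]

\emph{Step 6: conclusion.} Insert these estimates in (\ref{sharp}), and let $p\to\infty$ and then $N\to\infty$. We have $h^d\log p\to0$ and $\sum_m|z\cdot\nabla\psi^m|^2=z^Tg_\psi z$. The factor $1-\eps$ may be dropped because $B_\psi\succeq0$. Writing $\bar B_Q$ for the average of $B_\psi$ over $Q$, we obtain
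\[
\limsup h^d\E_*\le\sum_Q|Q|\,J_{\bar B_Q}(w_Q)+C\eps^{1/4}\log(2/\eps).
\]
Take $w_Q=w_{\bar B_Q+tI}$, which has compact support by Lemma \ref{profile}, and let $t\downarrow0$. The sum may then be replaced by $e_d\sum_Q|Q|\gamma(\bar B_Q)$.

Now subdivide the cubes dyadically, which does not change $\mu(Z)$. By Lebesgue differentiation and bounded convergence, the sum tends to $e_d\int_{M\setminus Z}\gamma(B_\psi)\,d\mu\le e_d\A(\psi)$. Letting $\eps\downarrow0$ completes the proof.\qed

\subsection{Proof of Theorems \ref{main} and \ref{general}}\label{p:main}
Take any subsequence and map $\psi$ given by Lemma \ref{upper}. For every admissible $\psi'$, Lemma \ref{lower} and (\ref{apriori}) give, along this subsequence,
\[
e_d\A(\psi')\le\liminf h^d\E_*\le\limsup h^d\E_*\le e_d\A(\psi).
\]
So $\psi$ is a maximizer. Since every sequence has such a subsequence, (b) follows.

If $\psi$ and $\psi'$ are admissible, so is $\psi_t=(\sqrt{1-t}\,\psi,\sqrt t\,\psi')$, and $B_{\psi_t}=(1-t)B_\psi+tB_{\psi'}$. By (A3), a map $\psi'$ with kernel $ak$ is admissible and has $B_{\psi'}\succ0$ in the interior of $M$. If a maximizer $\psi$ had $\det B_\psi=0$ on a set of positive measure, we would get
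\[
\A(\psi_t)\ge(1-t)\A_*+ct^{d/(d+2)}>\A_*
\]
for some $c>0$ and small $t$, which is impossible. The function $\gamma$ is strictly concave on positive definite matrices, so all maximizers share the same $B$. This proves (a).

For (c), the first two limits follow from Lemma \ref{rows}. The limit (\ref{limit}) follows from (b) and Lemma \ref{lower}, applied to a maximizer.

Finally let $X=X_*$. Then $\rho_{ij}=W_{ij}/\sqrt{X_{ii}X_{jj}}$ and $X_{ii}\ge1/Y_{*ii}=1/(1+a)$. Hence
\[
\sum_{i\ne j}|\rho_{ij}-W_{ij}|\le C\sum_is_i\min(1,|W_{ii}|)\le C\sum_i\big(|s_i-1|+|W_{ii}|\big)=O(ph).
\]
This completes the proof.\qed

\end{document}
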